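\documentclass[twoside,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\DeclareMathOperator{\leb}{leb}
\DeclareMathOperator{\Hau}{Hau}
\DeclareMathOperator{\ab}{ab}

\title{\Large\bf Constrained Composition Functionals on Time Scales:\\
Sharp Thresholds for the Weierstrass Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the Euler--Lagrange equations for compositions of delta and nabla integrals by a Weierstrass condition that remains informative on time scales of Lebesgue measure zero. The data are continuously differentiable in the state and the velocity, minimization is over Lipschitz functions, and there are $m$ isoperimetric constraints, not assumed normal. If the optimal velocity is regulated, a single multiplier yields the Euler--Lagrange equations and the Weierstrass condition outside a set of zero $\frac12$-dimensional Hausdorff measure. No smaller exponent works for all $m$. On the $q$-scale, if the velocity has a limit at the origin, the condition holds there for $q<1+1/m$, and it can fail for every $q>1+1/m$. Both positive results follow from one multiplier theorem, which also covers control systems.
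\end{abstract}

\noindent{\bf AMS Subject Classifications:} 26E70, 49K05, 49K15, 28A78.

\noindent{\bf Keywords:} calculus of variations, time scales, Weierstrass condition, isoperimetric problems, Hausdorff dimension.

\section{Introduction}

This paper concerns necessary conditions for minimizing, on a compact time scale $\T$, the functional
\begin{multline}\label{eq:intro}
\mathcal L(x)=H\left(\int_a^b f_1(t,x^\sigma,x^\Delta)\Delta t,\ldots,
\int_a^b f_k(t,x^\sigma,x^\Delta)\Delta t,\right.\\
\left.\int_a^b f_{k+1}(t,x^\rho,x^\nabla)\nabla t,\ldots,
\int_a^b f_{k+n}(t,x^\rho,x^\nabla)\nabla t\right)
\end{multline}
under end-point conditions and $m$ constraints of the same form. Extending the delta case \cite{MTcomp}, Dryl and Torres \cite[Theorem 3.2]{DT} proved the Euler--Lagrange equations for weak extremizers of \eqref{eq:intro} with continuous derivatives. They also treated free end-points and one isoperimetric constraint. These equations say that a Hamiltonian is stationary in the velocity. We ask where it is in fact maximal, that is, where the Weierstrass condition holds.

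For one delta integral without isoperimetric constraints, a Weierstrass condition is given in \cite{MTstrong}, under convexity in the velocity at right-scattered points. For constrained problems, the closest result is the maximum principle of Bourdin and Tr\'elat \cite{BT}. See \cite{BKLS,BST} for another approach and a comparison, and \cite{BB} for sampled data and state constraints, which we do not treat. The approximate maximum principle \cite{MS} addresses a related question for sequences of discretizations.

In \cite{BT} the Hamiltonian is maximized at Lebesgue almost every right-dense point. This assertion is empty on the Cantor set and on
\[
\T_q=\{0\}\cup\{q^{-i}:i=0,1,2,\ldots\},\qquad q>1.
\]
There is a real obstruction on such sets: the velocity can be changed only on whole gaps, whereas the constraints must be met exactly.

We measure the obstruction by the ratio between the length of a gap and the total length of the gaps that follow it in order of size. Our main result, Theorem~\ref{thm:main}, gives a single multiplier for which the Hamiltonian is maximal wherever this ratio is asymptotically less than $1/m$. Moreover, $m$ may be replaced by the order of abnormality. For minimizers among Lipschitz functions, and under the smoothness assumptions of Section~\ref{sec:main}, this has the following consequences.
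\begin{enumerate}
\item The Euler--Lagrange equations of \cite{DT} hold almost everywhere, for vector functions and any number of constraints. The main theorem of \cite{DT} is a special case (Remark~\ref{rem:DT}).
\item If the optimal velocity is regulated, for instance rd-continuous, then the Weierstrass condition holds outside a set of zero $\frac12$-dimensional Hausdorff measure. No smaller exponent works for all $m$. When the velocity may be restricted to a finite set, $\frac12$ is optimal already for one constraint.
\item On $\T_q$, if the optimal velocity has a limit at $0$ and $q<1+1/m$, then the Weierstrass condition holds at $0$. For every $q>1+1/m$ it fails in a problem with polynomial integrands.
\end{enumerate}
Thus the constants are optimal. We do not claim that our gap condition is necessary on each individual time scale.

The gap ratio comes from Kakeya's condition for the subsums of a series to fill an interval \cite{Kakeya}. For linear sums of vectors, the constant $1/m$ appears in Schneider's bound for the nonconvexity of a set \cite{Schneider} and in \cite[Proposition 2.4]{Sidorov}. The link between gap lengths and Hausdorff measure goes back to Besicovitch and Taylor \cite{BesT}. Our proof combines a rounding argument of the Kakeya type with an iteration in the manner of Lyusternik and Graves \cite{Graves}.

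Section~\ref{sec:prelim} contains the tools. In Section~\ref{sec:main} we prove the multiplier theorem (Theorem~\ref{thm:main}), estimate the exceptional set (Corollary~\ref{cor:half}), and return to \eqref{eq:intro} (Theorem~\ref{thm:iso}). Section~\ref{sec:ex} gives an application and the examples that establish sharpness.

\section{Preliminaries}\label{sec:prelim}

We use the standard notation of \cite{BP}. Let $a=\min\T<b=\max\T$. Intervals of times are time scale intervals unless stated otherwise. With $\leb$ denoting Lebesgue measure, the delta measure of a measurable set $E\subset[a,b)$ is
\[
|E|_\Delta=\leb(E)+\sum_{t\in E}\mu(t).
\]
See \cite[Section 2.1]{BT} for this formula and for the product rule for absolutely continuous functions. The formula and its nabla counterpart give, for bounded measurable $f$,
\begin{equation}\label{eq:dn}
\int_a^b f\,\nabla t=\int_a^b f^\sigma\,\Delta t,
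\qquad \rho(\sigma(t))=t\quad\Delta\text{-a.e.}
\end{equation}
Picard iteration and Gronwall's inequality apply, without regressivity, to forward equations in $x$ and to backward equations in $p^\sigma$. Indeed, the delta integrals of $(t-a)^i$ and $(b-\sigma(t))^i$ are bounded by the ordinary integrals of $(t-a)^i$ and $(b-t)^i$.

We write $\Hau^{1/2}$ for $\frac12$-dimensional Hausdorff measure, $e_0,\ldots,e_m$ for the canonical basis of $\R^{1+m}$, and $|\cdot|_1$ for the sum norm.

Let $Q$ be a closed subset of a Euclidean space. A vector $\zeta$ is a regular normal to $Q$ at $c\in Q$ if $\zeta\cdot(c'-c)\le o(|c'-c|)$ for $c'\in Q$. The limiting normal cone $N_Q(c)$ consists of the limits of regular normals at points tending to $c$. The map $N_Q$ has closed graph, respects Cartesian products, and is the usual normal cone if $Q$ is convex. If a smooth function $\phi$ attains its minimum over $Q$ at $c$, then $-\operatorname{grad}\phi(c)\in N_Q(c)$. See \cite[Chapter 6]{RW}. Our first lemma is a variant of the normal cone criterion for metric regularity \cite[Chapter 9]{RW}.

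\begin{lemma}\label{lem:approx}
Let $\hat c\in Q$, let $A$ be a linear map into $\R^{1+m}$, let $\Pi_V$ be the orthogonal projection onto a subspace $V\subset\R^{1+m}$, and let $0<\varepsilon\le1$. Suppose that $|\Pi_V\lambda|<\varepsilon$ whenever $|\lambda|\le1$ and $-A^T\lambda\in N_Q(\hat c)$. Then there is $M>0$ such that, for all $c\in Q$ near $\hat c$ and all small $y\in V$, some $c'\in Q$ satisfies
\[
|c'-c|\le M|y|,\qquad |A(c'-c)-y|\le3\varepsilon|y|.
\]
\end{lemma}

\begin{proof}
Since $N_Q$ has closed graph, there is $\omega\in(0,1)$ such that $|\Pi_V\lambda|\le\varepsilon$ whenever $|\lambda|\le1$ and $\operatorname{dist}(-A^T\lambda,N_Q(c'))\le\omega$ for some $c'\in Q$ with $|c'-\hat c|\le\omega$. For $y\ne0$ put $\langle z\rangle=(|z|^2+\varepsilon^2|y|^2)^{1/2}$ and
\[
\phi(s)=\min_{c'\in Q}\bigl\{\langle A(c'-c)-sy\rangle+\omega\langle c'-c\rangle\bigr\},
\qquad 0\le s\le1.
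\]
Let $c_s$ attain the minimum. Testing with $c'=c$ gives $\phi(0)\le2\varepsilon|y|$ and $\phi(s)\le3|y|$. Hence $|c_s-c|\le3|y|/\omega$, and $|c_s-\hat c|\le\omega$ if $|c-\hat c|$ and $|y|$ are small.

Let $\lambda_s$ be the gradient of $\langle\cdot\rangle$ at $A(c_s-c)-sy$. Then $|\lambda_s|\le1$, and minimality gives $\operatorname{dist}(-A^T\lambda_s,N_Q(c_s))\le\omega$. The function $\phi$ is Lipschitz, and is touched from above at $s$ by the smooth function obtained by freezing $c'=c_s$. Thus $\phi'(s)=-\lambda_s\cdot y\le\varepsilon|y|$ almost everywhere. So $\phi(1)\le3\varepsilon|y|$, and we take $c'=c_1$.
\end{proof}

\begin{definition}
Let $E\subset[a,b)$ be measurable. Its \emph{gap ratio} is $\gamma(E)=0$ if $\leb(E)>0$. If $\leb(E)=0$ and $E$ has infinitely many right-scattered points, with graininess values $\mu_1\ge\mu_2\ge\cdots$, then
\[
\gamma(E)=\limsup_{i\to\infty}\frac{\mu_i}{\mu_{i+1}+\mu_{i+2}+\cdots}.
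\]
In the remaining case $\gamma(E)=\infty$.

For $0<\theta\le\frac12$, a \emph{$\theta$-chain} is an infinite sequence of disjoint measurable sets, called cells, whose delta measures $h_i>0$ satisfy $h_i\le\theta r_i$, where $r_i=\sum_{l\ge i}h_l$. Its \emph{mass} is $r_1$.
\end{definition}

Changing finitely many points of $E$ does not affect $\gamma(E)$. In a chain we always have $r_{i+1}\ge r_i/2$.

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(i)] If $E\subset E'$, then $\gamma(E')\le\gamma(E)$.
\item[(ii)] If $t_1<t_2$ are in $\T$ and $\Hau^{1/2}([t_1,t_2])>0$, then $\gamma([t_1,t_2))=0$.
\item[(iii)] If $\gamma(E)<\theta/(1-\theta)$, then for every small $s>0$ the set $E$ contains a $\theta$-chain of mass in $(s/2,s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\leb(E')=0$ and $\gamma(E)<\infty$. List the right-scattered points of $E'$ by nonincreasing graininess. For a point $t'$ far enough in the list, let $t$ be the last point of $E$ not listed after $t'$. Then $\mu(t')\le\mu(t)$, and the points of $E$ listed after $t$ are listed after $t'$. So the ratio for $t'$ in $E'$ is at most the ratio for $t$ in $E$. The rank of $t$ tends to infinity with that of $t'$.

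(ii) Suppose $\gamma([t_1,t_2))>0$. Then $[t_1,t_2]$ is Lebesgue null and infinite, so it has infinitely many gaps. Removing the $i$ longest ones leaves $i+1$ real intervals that cover it and have total length $\sum_{l>i}\mu_l$. Along a subsequence this length is $O(\mu_i)$. By the Cauchy--Schwarz inequality, the square roots of the lengths of these intervals have sum $O(\sqrt{(i+1)\mu_i})$. This tends to zero, since $(\mu_i)$ is monotone and summable. Hence $\Hau^{1/2}([t_1,t_2])=0$, a contradiction.

(iii) If $\leb(E)>0$, cut the right-dense part of $E$ into cells with measures proportional to $(1-\theta)^i$. Otherwise take as cells the right-scattered points, by nonincreasing graininess, and omit finitely many at the start. In both cases we get a $\theta$-chain. For $s<r_1$, its first tail of mass at most $s$ has mass greater than $s/2$.
\end{proof}

The next lemma converts fractional amounts into whole cells. In doing so it doubles the proportion of the chain that is held in reserve.

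\begin{lemma}[Rounding]\label{lem:round}
Let $j\ge1$ be an integer, $0<\eta<\frac14$ and $\theta=(1-4\eta)/(j+1)$. Let $V\subset\R^{1+m}$ be a subspace such that $V+\R e_0$ has codimension at most $j$, and let $B_0=0,B_1,\ldots,B_N\in\R^{1+m}$. Consider a $\theta$-chain with $s/2<r_1\le s$, and let $i_0$ be the first index with $r_{i_0}\le s/4$, so that $r_{i_0}>s/8$.

For every $\alpha\in\R_+^N$ with $|\alpha|_1\le(1-\eta)r_1$ there are labels $\nu(i)\in\{0,\ldots,N\}$, $i<i_0$, and $\tilde\alpha\in\R_+^N$ such that $|\tilde\alpha|_1\le(1-2\eta)r_{i_0}$ and
\begin{equation}\label{eq:round}
\sum_{\nu}\alpha_\nu B_\nu-\sum_{i<i_0}h_iB_{\nu(i)}-\sum_\nu\tilde\alpha_\nu B_\nu\in V+\R_+e_0.
\end{equation}
\end{lemma}

\begin{proof}
Add a coordinate $\alpha_0\ge0$ so that the coordinates sum to $(1-\eta)r_1$. If more than $j+1$ of them are positive, there is $\zeta\ne0$, supported on those coordinates, with $\sum\zeta_\nu=0$ and $\sum\zeta_\nu B_\nu\in V+\R e_0$. Changing the sign of $\zeta$ if necessary, we may assume that the last vector lies in $V+\R_+e_0$. Subtract from $\alpha$ the largest multiple of $\zeta$ that preserves nonnegativity. Repeating this step, as in Carath\'eodory's theorem, we reach a vector with the same sum and at most $j+1$ positive coordinates. In the process, an element of $V+\R_+e_0$ is subtracted from $\sum\alpha_\nu B_\nu$.

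Now treat $i=1,\ldots,i_0-1$ in turn. Before step $i$ the coordinates sum to $r_i-\eta r_1\ge(1-4\eta)r_i$, since $r_i>s/4\ge r_1/4$. The largest coordinate is therefore at least $\theta r_i\ge h_i$. Call its index $\nu(i)$ and subtract $h_i$ from it. At the end the sum is $r_{i_0}-\eta r_1\le(1-2\eta)r_{i_0}$. Deleting the coordinate of index $0$ gives $\tilde\alpha$.
\end{proof}

The last lemma is needed only for the examples.

\begin{lemma}\label{lem:cantor}
Let $K_0=1$, let each $K_l/K_{l-1}$ be an integer at least $2$, and let $\delta_l>0$ be strictly decreasing with $\sum K_l\delta_l<\infty$. For each generation $l\ge1$, prescribe $K_l-K_{l-1}$ lengths between $\delta_l$ and $2\delta_l$. There is a perfect Lebesgue null time scale whose gaps have exactly these lengths, and whose Hausdorff dimension is at least
\[
\liminf_{l\to\infty}\frac{\log K_l}{\log K_l-\log(K_{l+1}\delta_{l+1})}.
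\]
\end{lemma}

\begin{proof}
Split each real interval of generation $l-1$ into $m_l=K_l/K_{l-1}$ intervals, separated by gaps of generation $l$. Give each interval the total length of the gaps that will later be removed from it. The limit set is perfect and null. By \cite[Example 4.6]{Falconer}, a construction with $m_l\ge2$ subintervals separated by gaps at least $\delta_l$ has dimension at least $\liminf\log(m_1\cdots m_{l-1})/(-\log(m_l\delta_l))$.
\end{proof}

\section{Main results}\label{sec:main}

We work with a control system, of which $x^\Delta=u$ is a special case. A \emph{process} is a pair $(x,u)$, where $u:[a,b)\to\Omega\subset\R^{d'}$ is bounded and measurable and $x:\T\to\R^d$ is continuous, with
\[
x(t)=x(a)+\int_a^t g(\tau,x(\tau),u(\tau))\Delta\tau.
\]
Let $\mathcal F=(\mathcal F_1,\ldots,\mathcal F_{k+n})$, where
\[
\mathcal F_i=\int_a^b f_i(t,x^\sigma,u)\Delta t\quad(i\le k),\qquad
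\mathcal F_i=\int_a^b f_i(t,x^\rho,u^\rho)\nabla t\quad(i>k).
\]
The problem is
\begin{equation}\label{eq:P}
\begin{gathered}
\mathcal L(x,u)=H(x(a),x(b),\mathcal F)\longrightarrow\min,\\
x(a)\in X,\qquad\mathcal K(x,u)=P(x(a),x(b),\mathcal F)\in S.
\end{gathered}
\end{equation}
Our standing assumptions are the following.
\begin{enumerate}
\item The sets $X\subset\R^d$ and $S\subset\R^m$ are closed, with $m\ge1$. The choice $S=\R^m$ is allowed, and $\Omega$ is arbitrary.
\item The maps $H$ and $P=(P_1,\ldots,P_m)$ are of class $C^1$ near the point under consideration.
\item The maps $g$ and $f_i$, and their derivatives in the second and third variables, are jointly continuous on $\T\times\R^d\times\R^{d'}$. For $f_i$ these derivatives are written $f_{iy}$ and $f_{iv}$.
\end{enumerate}

\begin{definition}
Let $0<R\le\infty$. A process $(\hat x,\hat u)$ satisfying the constraints is a \emph{local minimizer of radius $R$} if there is $\delta_0>0$ such that $\mathcal L(x,u)\ge\mathcal L(\hat x,\hat u)$ for all processes that satisfy the constraints and
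\[
|u(t)-\hat u(t)|<R\ \text{ for all }t,\qquad
\|x-\hat x\|_\infty+\|u-\hat u\|_{L^1}<\delta_0.
\]
\end{definition}

The use of a radius follows Clarke \cite{Clarke}. Weak local minimizers have some positive radius, and strong ones have radius $\infty$. From now on $(\hat x,\hat u)$ is a local minimizer of radius $R$.

The values of $\hat u$ on a set of delta measure zero carry no information, so we work with its essential limit values.

\begin{definition}
For $\tau\in\T$, $v\in\R^{d'}$ and $\delta>0$, let
\[
U_\delta(\tau,v)=\{t\in[a,b):|t-\tau|<\delta,\ \mu(t)<\delta,\ |\hat u(t)-v|<\delta\}.
\]
We call $(\tau,v)$ a \emph{limit pair} if $|U_\delta(\tau,v)|_\Delta>0$ for all $\delta>0$. Its gap ratio is $\gamma(\tau,v)=\sup_{\delta>0}\gamma(U_\delta(\tau,v))\in[0,\infty]$.
\end{definition}

Note that $|U_\delta(\tau,v)|_\Delta\le3\delta$.

\subsection{The multiplier theorem}

For $\lambda=(\lambda_0,\lambda')\in\R\times\R^m$ put $L=\lambda_0H+\lambda'\cdot P$. Let $L_a'$, $L_b'$ and $L_i'$ be its derivatives with respect to $x(a)$, $x(b)$ and $\mathcal F_i$, evaluated at the minimizer. The Hamiltonian is
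\begin{multline*}
\Ham(t,t',x,u)=p(t')\cdot g(t,x,u)-\sum_{i\le k}L_i'f_i\bigl(t,x+(t'-t)g(t,x,u),u\bigr)\\
-\sum_{i>k}L_i'f_i(t',x,u).
\end{multline*}
Here $p$ is the unique continuous solution of the linear backward equation
\begin{equation}\label{eq:adj}
p(t)=-L_b'+\int_t^b\hat\Ham_x(\tau)\Delta\tau,
\end{equation}
and a hat denotes evaluation along the minimizer: $\hat\Ham_x(t)=\Ham_x(t,\sigma(t),\hat x(t),\hat u(t))$. Both $p$ and $\Ham$ depend linearly on $\lambda$.

For each right-scattered $t$, fix a closed set $\Omega_t$ with $\hat u(t)\in\Omega_t\subset\Omega$. If $\Omega$ is closed, one may take $\Omega_t=\Omega$. We call $\lambda$ a \emph{multiplier} if
\begin{gather}
\lambda_0\ge0,\qquad\lambda'\in N_S(\mathcal K(\hat x,\hat u)),\qquad p(a)-L_a'\in N_X(\hat x(a)),\label{eq:trans}\\
\hat\Ham_u(t)\in N_{\Omega_t}(\hat u(t))\quad\text{for every right-scattered }t.\label{eq:scat}
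\end{gather}
The \emph{maximum condition} at a limit pair $(\tau,v)$ is
\begin{equation}\label{eq:max}
\Ham(\tau,\tau,\hat x(\tau),w)\le\Ham(\tau,\tau,\hat x(\tau),v)
\quad\text{for all }w\in\Omega,\ |w-v|<R.
\end{equation}
For $1\le j\le m$, let $\Lambda_j$ be the cone of multipliers that satisfy \eqref{eq:max} at every limit pair with $\gamma(\tau,v)<1/j$. Let $\Lambda_0$ be the cone of those that satisfy it at every limit pair. Then $\Lambda_0\subset\Lambda_1\subset\cdots\subset\Lambda_m$. The \emph{order of abnormality} of $\Lambda_j$ is
\[
\ab(\Lambda_j)=\dim\{\lambda\in\operatorname{span}\Lambda_j:\lambda_0=0\}\le m.
\]

We first linearize the problem. A \emph{needle} is a triple $\nu=(\tau,v,w)$, where $(\tau,v)$ is a limit pair, $w\in\Omega$ and $|w-v|<R$. Define $B_\nu\in\R^{1+m}$ by
\[
\lambda\cdot B_\nu=\Ham(\tau,\tau,\hat x(\tau),v)-\Ham(\tau,\tau,\hat x(\tau),w)
\quad\text{for all }\lambda.
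\]
Given a finite set $I$ of right-scattered points, consider parameters
\[
c=(x_0,\zeta,(u_t)_{t\in I})\in C_I=X\times S\times\prod_{t\in I}\Omega_t,
\]
with reference value $\hat c=(\hat x(a),\mathcal K(\hat x,\hat u),(\hat u(t))_{t\in I})$. Define a linear map $A$ by
\[
\lambda\cdot Ac=(L_a'-p(a))\cdot x_0-\lambda'\cdot\zeta-\sum_{t\in I}\mu(t)\hat\Ham_u(t)\cdot u_t.
\]
Given also finitely many needles and $\delta>0$, a \emph{switching} is a family $\mathcal E=(E_\nu)$ of disjoint measurable sets, with $E_\nu\subset U_\delta(\tau,v)$ for $\nu=(\tau,v,w)$. We take $\delta$ so small that the sets $U_\delta$ of distinct pairs are disjoint and miss $I$.

Let $u$ equal $u_t$ at $t\in I$, $w$ on $E_\nu$, and $\hat u$ elsewhere. Let $x$ be the corresponding trajectory with $x(a)=x_0$, and put
\[
\Phi(c,\mathcal E)=\bigl(\mathcal L(x,u)-\mathcal L(\hat x,\hat u),\ \mathcal K(x,u)-\zeta\bigr).
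\]

\begin{lemma}\label{lem:lin}
Fix $I$, finitely many needles, and $\varepsilon'>0$. If $\delta$ is small enough, then $\Phi(c,\mathcal E)$ is defined for all $c\in C_I$ with $|c-\hat c|\le\delta$ and all switchings, and it never equals $-\beta e_0$ with $\beta>0$. Moreover, if $E_\nu\subset E_\nu'$ for all $\nu$, then
\begin{equation}\label{eq:lin}
\Bigl|\Phi(c',\mathcal E')-\Phi(c,\mathcal E)-A(c'-c)
-\sum_\nu|E_\nu'\setminus E_\nu|_\Delta B_\nu\Bigr|\le\varepsilon'\Gamma,
\end{equation}
where $\Gamma=|c'-c|+\sum_\nu|E_\nu'\setminus E_\nu|_\Delta$.
\end{lemma}

\begin{proof}
The controls take values in a fixed compact set, and $\|u-\hat u\|_{L^1}=O(\delta)$. Multiply $g$ by a smooth cutoff in $x$ that equals $1$ near the range of $\hat x$. Then the trajectories exist, and Gronwall's inequality gives $\|x-\hat x\|_\infty=O(\delta)$ and $\|x'-x\|_\infty=O(\Gamma)$. For small $\delta$ the cutoff is inactive and $|u-\hat u|<R$. Local minimality then excludes $\Phi=-\beta e_0$ with $\beta>0$.

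Let $|\lambda|\le1$, put $h=x'-x$, and suppress the time arguments $(t,\sigma(t))$ of $\Ham$. The product rule for $p\cdot h$, together with \eqref{eq:dn} and \eqref{eq:adj}, gives
\begin{multline*}
L_a'\cdot h(a)+L_b'\cdot h(b)+\sum_iL_i'\bigl(\mathcal F_i(x',u')-\mathcal F_i(x,u)\bigr)\\
=(L_a'-p(a))\cdot h(a)-\int_a^b\bigl[\Ham(x',u')-\Ham(x,u')-\hat\Ham_x\cdot h\bigr]\Delta t\\
-\int_a^b\bigl[\Ham(x,u')-\Ham(x,u)\bigr]\Delta t.
\end{multline*}
Below, $o(1)$ tends to zero with $\delta$, uniformly in everything else. Since $H$ and $P$ are $C^1$, the left side is the increment of $L$ up to $o(1)\Gamma$.

The first integrand is $O(\Gamma)$ on $\bigcup E_\nu'$, a set of measure $O(\delta)$, and is $o(1)\Gamma$ elsewhere. The second integrand is $\hat\Ham_u(t)\cdot(u_t'-u_t)+o(1)\Gamma$ at $t\in I$. On $E_\nu'\setminus E_\nu$ it is $-\lambda\cdot B_\nu+o(1)$, because $t$ and $\sigma(t)$ are within $2\delta$ of $\tau$ and $u=\hat u$ is within $\delta$ of $v$. Elsewhere it vanishes. This proves \eqref{eq:lin}.
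\end{proof}

\begin{theorem}\label{thm:main}
Let $(\hat x,\hat u)$ be a local minimizer of radius $R$ for \eqref{eq:P}, on any compact time scale. Then
\begin{equation}\label{eq:alt}
\Lambda_0\ne\{0\}\qquad\text{or}\qquad
\ab(\Lambda_j)\ge j\ \text{ for some }j\in\{1,\ldots,m\}.
\end{equation}
Consequently $\Lambda_{m_0}\ne\{0\}$ for $m_0=\ab(\Lambda_m)$. In particular, one nonzero multiplier satisfies \eqref{eq:max} at all limit pairs with $\gamma(\tau,v)<1/m$.
\end{theorem}

\begin{proof}
The consequences follow from \eqref{eq:alt}, since in the second case $j\le\ab(\Lambda_j)\le m_0$ and $\{0\}\ne\Lambda_j\subset\Lambda_{m_0}$.

Suppose that \eqref{eq:alt} is false. Put $V_j=\Lambda_j^\perp$ for $1\le j\le m$, and $V_{m+1}=\{0\}$. The codimension of $V_{j+1}+\R e_0$ is $\ab(\Lambda_{j+1})$ if $j<m$, and is $m$ if $j=m$. Hence
\begin{equation}\label{eq:codim}
\operatorname{codim}(V_{j+1}+\R e_0)\le j,\qquad1\le j\le m.
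\end{equation}
The \emph{level} of a limit pair, and of its needles, is the largest $j\in\{1,\ldots,m\}$ with $\gamma(\tau,v)<1/j$, or $0$ if there is none. Thus $\Lambda_j$ consists of the multipliers with $\lambda\cdot B_\nu\ge0$ for all needles of level at least $j$. We shall solve $\Phi=-\beta e_0$ with $\beta>0$, contrary to Lemma~\ref{lem:lin}.

\smallskip
\emph{Step 1: a direction of descent.}
Since $\ab(\Lambda_1)=0$, there are two cases. If $\Lambda_1=\{0\}$, set $\lambda^*=B^*=0$ and $\beta^*=1$. Otherwise $\Lambda_1$ is a ray generated by some $\lambda^*$ with $\lambda_0^*=1$. As $\lambda^*\notin\Lambda_0$, there is then a needle $\nu^*$ of level $0$ whose vector $B^*=B_{\nu^*}$ satisfies $\beta^*:=-\lambda^*\cdot B^*>0$. In both cases
\begin{equation}\label{eq:V1}
B^*+\beta^*e_0\in V_1,\qquad z-(\lambda^*\cdot z)e_0\in V_1\quad\text{for all }z.
\end{equation}
Put
\[
Y_1=|B^*|+\beta^*+1,\qquad\varepsilon=\frac{\min\{1,\beta^*\}}{4(1+|\lambda^*|)}.
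\]

\smallskip
\emph{Step 2: the constants.}
We make the following choices for $j=1,\ldots,m$ in turn. Suppose $Y_j\ge1$ is known, and let $\varepsilon_j=\varepsilon/(6mY_j)$. The compact set $\{|\lambda|\le1,\ |\Pi_{V_j}\lambda|\ge\varepsilon_j\}$ misses $\Lambda_j$, which is defined by closed conditions. Hence there are a finite set $I_j$ of right-scattered points and a finite set $\mathcal N_j$ of needles of level at least $j$ with this property: no element of that compact set satisfies \eqref{eq:trans}, \eqref{eq:scat} on $I_j$, and $\lambda\cdot B_\nu\ge0$ on $\mathcal N_j$.

This is the hypothesis of Lemma~\ref{lem:approx} for the set $C_{I_j}\times\R_+^{\mathcal N_j}\times\R_+$, the point $(\hat c,0,0)$, and the map $(c,\alpha,\beta)\mapsto Ac+B\alpha+\beta e_0$, where $B\alpha=\sum\alpha_\nu B_\nu$. So there is $M_j>0$ such that, for $c$ near $\hat c$, small $s>0$, and $y\in V_j$ with $|y|\le Y_js$, we can find $c'\in C_{I_j}$, $\alpha'\in\R_+^{\mathcal N_j}$ and $\beta'\ge0$ with
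\begin{equation}\label{eq:corr}
|c'-c|+|\alpha'|_1\le M_js,\qquad
|A(c'-c)+B\alpha'+\beta'e_0-y|\le\frac{\varepsilon s}{2m}.
\end{equation}

Let $\mathcal N^j$ be the set of needles of level exactly $j$ in $\mathcal N_1\cup\cdots\cup\mathcal N_j$, and let $\mathcal P_j$ be the set of their pairs. Later choices add no needle of level $j$. Choose $\eta_j\in(0,\frac14)$ so small that $\theta_j=(1-4\eta_j)/(j+1)$ satisfies $\gamma(\pi)<\theta_j/(1-\theta_j)$ for all $\pi\in\mathcal P_j$. This is possible because $\gamma(\pi)<1/j$. Put
\[
D_j=2(M_1+\cdots+M_j)/\eta_j.
\]
Finally, choose $Y_{j+1}\ge1$ so that every vector of $V_{j+1}+\R_+e_0$ of norm at most $2D_j\sum_{\nu\in\mathcal N^j}|B_\nu|$ has the form $y+\beta e_0$, with $y\in V_{j+1}$, $|y|\le Y_{j+1}$ and $\beta\ge0$. If $e_0\in V_{j+1}$ we take $\beta=0$, and otherwise the decomposition is unique and linear.

Now apply Lemma~\ref{lem:lin} with $I=\bigcup I_j$, with the needles of $\mathcal N=\bigcup\mathcal N_j$ and $\nu^*$ (if present), and with $\varepsilon'$ such that
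\begin{equation}\label{eq:eps}
\varepsilon'\Bigl(1+\sum_j(M_j+D_j\,\#\mathcal P_j)\Bigr)\le\frac\varepsilon2.
\end{equation}
This fixes $\delta$. When \eqref{eq:corr} is applied to $c\in C_I$, the coordinates indexed by $I\setminus I_j$ are left unchanged.

\smallskip
\emph{Step 3: states.}
A \emph{state at scale $s$} consists of $c\in C_I$, a switching $\mathcal E$, a vector $\alpha\in\R_+^{\mathcal N}$, a number $\beta$, and, for each $j$ and $\pi\in\mathcal P_j$, a $\theta_j$-chain in $U_\delta(\pi)$ that is disjoint from the sets of $\mathcal E$. One may think of $\alpha_\nu$ as an amount of the needle $\nu$ that is still to be inserted. Write $r^\pi$ for the mass of the chain and $\alpha^\pi$ for the part of $\alpha$ that belongs to $\pi$. We require
\begin{gather}
D_js/2<r^\pi\le D_js,\qquad|\alpha^\pi|_1\le(1-2\eta_j)r^\pi,\label{eq:st1}\\
\mathcal R:=\Phi(c,\mathcal E)+B\alpha+\beta e_0\in V_1,\qquad|\mathcal R|\le Y_1s.\label{eq:st2}
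\end{gather}

There are states with $c=\hat c$ and $\alpha=0$ at arbitrarily small scales $s_0$. If $\nu^*$ is absent, take the empty switching and any small $s_0$. Otherwise let $E_{\nu^*}$ be the set $U_{\delta'}$ of its pair, with $\delta'$ small, let $s_0=|E_{\nu^*}|_\Delta$, and let the other sets be empty. Lemma~\ref{lem:gap}(iii) supplies the chains. By \eqref{eq:lin}, $\Phi=s_0B^*+z$ with $|z|\le\varepsilon s_0$. By \eqref{eq:V1}, the choice
\[
\beta=\beta^*s_0-\lambda^*\cdot z\ge\tfrac34\beta^*s_0
\]
gives \eqref{eq:st2}. We fix $s_0$ so small that \eqref{eq:lin} and \eqref{eq:corr} apply whenever $s\le s_0$ and the parameters are within $\frac43s_0\sum M_j$ of $\hat c$.

\smallskip
\emph{Step 4: from scale $s$ to scale $s/4$.}
We modify the state in $m$ stages. During these stages we follow a provisional value of $\mathcal R$, in which the increments of $\Phi$ are replaced by their linear parts from \eqref{eq:lin}. Put $y_1=-\mathcal R$. At the start of stage $j$, the provisional value will be within $(j-1)\varepsilon s/(2m)$ of $-y_j$, where $y_j\in V_j$ and $|y_j|\le Y_js$.

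First apply \eqref{eq:corr} to $y_j$, and replace $(c,\alpha,\beta)$ by $(c',\alpha+\alpha',\beta+\beta')$. The provisional value now has norm at most $j\varepsilon s/(2m)$.

For $\pi\in\mathcal P_j$, stages $1,\ldots,j$ have added at most $(M_1+\cdots+M_j)s\le\eta_jr^\pi$ to $|\alpha^\pi|_1$. By \eqref{eq:st1} and \eqref{eq:codim}, Lemma~\ref{lem:round} applies with $V=V_{j+1}$ and with $D_js$ in place of $s$. Remove the labelled cells from the chain, add each cell with a nonzero label $\nu$ to $E_\nu$, and replace $\alpha^\pi$ by $\tilde\alpha$. Then \eqref{eq:st1} holds for $\pi$ at scale $s/4$, and later stages do not touch $\pi$.

Doing this for all $\pi\in\mathcal P_j$ subtracts the sum of the vectors \eqref{eq:round} from the provisional value. That sum has norm at most $2D_js\sum_{\nu\in\mathcal N^j}|B_\nu|$. It therefore equals $y_{j+1}+\beta''e_0$, with $y_{j+1}\in V_{j+1}$, $|y_{j+1}|\le Y_{j+1}s$ and $\beta''\ge0$. Adding $\beta''$ to $\beta$ completes stage $j$.

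After stage $m$ we have $y_{m+1}=0$, so the provisional value has norm at most $\varepsilon s/2$. By \eqref{eq:lin} and \eqref{eq:eps}, the true value $z$ of $\mathcal R$ satisfies $|z|\le\varepsilon s$. Subtract $\lambda^*\cdot z$ from $\beta$. By \eqref{eq:V1} and the choice of $\varepsilon$, we now have $\mathcal R\in V_1$ and $|\mathcal R|\le s/4$. We have reached a state at scale $s/4$. The parameter $c$ has moved by at most $s\sum M_j$, and $\beta$ has decreased by at most $\beta^*s/4$.

\smallskip
\emph{Step 5: the limit.}
Repeat Step 4 at the scales $4^{-l}s_0$, $l\ge0$, whose sum is $\frac43s_0$. The parameters stay in the prescribed neighbourhood and converge to some $c_\infty$ in the closed set $C_I$. The switchings increase to a switching $\mathcal E_\infty$. By \eqref{eq:lin}, the values of $\Phi$ tend to $\Phi(c_\infty,\mathcal E_\infty)$. Both $\alpha$ and $\mathcal R$ tend to zero, while $\beta\ge(\frac34-\frac13)\beta^*s_0$ throughout. Hence $\Phi(c_\infty,\mathcal E_\infty)=-\beta_\infty e_0$ with $\beta_\infty>0$, which is the desired contradiction.
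\end{proof}

\subsection{The exceptional set}

Let $Z$ be the set of points that have a neighbourhood in $\T$ of zero $\Hau^{1/2}$-measure. It depends only on $\T$. Countably many such neighbourhoods cover $Z$, so $\Hau^{1/2}(Z)=0$.

\begin{corollary}\label{cor:half}
Every $\lambda\in\Lambda_m$, and hence some nonzero multiplier, satisfies \eqref{eq:max} with $v=\hat u(\tau)$
\begin{enumerate}
\item[(i)] for Lebesgue almost every $\tau\in[a,b)$;
\item[(ii)] for every $\tau\in[a,b)\setminus Z$ at which $\hat u$ is continuous.
\end{enumerate}
If $\hat u$ is regulated, the set of $\tau$ at which this condition fails has zero $\Hau^{1/2}$-measure.
\end{corollary}

\begin{proof}
For Lebesgue almost every $\tau$, the point $(\tau,\hat u(\tau))$ lies in the support of the image of Lebesgue measure on $\T$ under $t\mapsto(t,\hat u(t))$. All its sets $U_\delta$ then have positive Lebesgue measure, so its gap ratio is zero.

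In case (ii), each $U_\delta(\tau,\hat u(\tau))$ contains all but finitely many points of an interval $[t_1,t_2)$ of positive $\Hau^{1/2}$-measure. By Lemma~\ref{lem:gap}(i) and (ii), we again have a limit pair with gap ratio zero. Finally, a regulated function has at most countably many discontinuities.
\end{proof}

\begin{remark}
Part (i) is the maximum condition of \cite[Theorem 1]{BT} for a fixed final time. The proof does not use closedness of $\Omega$, an assumption discussed in \cite{BST}. If $\Omega_t=\Omega$ is closed, \eqref{eq:scat} implies the condition of \cite{BT} at right-scattered points. Indeed, if $w$ is a stable $\Omega$-dense direction from $\hat u(t)$ in the sense of \cite{BT}, then $w-v$ is tangent to $\Omega$ at all nearby $v\in\Omega$. Passing to the limit in regular normals gives $\hat\Ham_u(t)\cdot(w-\hat u(t))\le0$.
\end{remark}

\subsection{Euler--Lagrange equations and isoperimetric problems}

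Take $g=u$ and $\Omega=\R^d$. The trajectories are then the Lipschitz functions, with $u=x^\Delta$ and $u^\rho=x^\nabla$ almost everywhere. We minimize \eqref{eq:intro} subject to
\begin{equation}\label{eq:iso}
P_1(\mathcal F)=\cdots=P_m(\mathcal F)=0,
\end{equation}
where each of $x(a)$ and $x(b)$ is either prescribed or free. Here $m\ge0$ counts only the isoperimetric constraints. Integrals that occur only in the constraints are included in the list $\mathcal F$.

For $L=\lambda_0H+\sum_{j=1}^m\lambda_jP_j$ we put, in the notation of \cite{DT},
\[
\xi(t)=\sum_{i\le k}L_i'\Bigl(f_{iv}(t)-\int_a^tf_{iy}\,\Delta\tau\Bigr),\qquad
\chi(t)=\sum_{i>k}L_i'\Bigl(f_{iv}(t)-\int_a^tf_{iy}\,\nabla\tau\Bigr).
\]
The derivatives of $f_i$ are evaluated at $(t,\hat x^\sigma,\hat x^\Delta)$ for $i\le k$, and at $(t,\hat x^\rho,\hat x^\nabla)$ for $i>k$.

\begin{theorem}\label{thm:iso}
Let $\hat x$ be a local minimizer of radius $R$ for \eqref{eq:intro}, \eqref{eq:iso} among Lipschitz functions. There are $(\lambda_0,\ldots,\lambda_m)\ne0$ with $\lambda_0\ge0$, and $p_0\in\R^d$, with the following properties.
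\begin{enumerate}
\item[(i)] The Euler--Lagrange equations hold:
\[
\xi+\chi^\sigma=p_0\quad\Delta\text{-a.e.},\qquad
\xi^\rho+\chi=p_0\quad\nabla\text{-a.e.}
\]
\item[(ii)] If $x(a)$ is free, then $p_0=0$. If $x(b)$ is free, then
\[
p_0+\sum_{i\le k}L_i'\int_a^bf_{iy}\,\Delta t+\sum_{i>k}L_i'\int_a^bf_{iy}\,\nabla t=0.
\]
\item[(iii)] With $f=\sum_iL_i'f_i$, the Weierstrass condition
\begin{equation}\label{eq:W}
f(\tau,\hat x(\tau),w)-f(\tau,\hat x(\tau),v)\ge f_v(\tau,\hat x(\tau),v)\cdot(w-v)
\end{equation}
holds for $|w-v|<R$ at every limit pair with $\gamma(\tau,v)<1/m$, and at every limit pair if $m=0$.
\end{enumerate}
In particular, if $\hat x^\Delta$ is regulated, \eqref{eq:W} holds with $v=\hat x^\Delta(\tau)$ for $\Hau^{1/2}$-almost every $\tau$. If $\T=\T_q$, $m(q-1)<1$ and $\hat x^\Delta(t)\to v$ as $t\to0^+$, it holds at $(0,v)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\Omega_t=\R^d$ and $m+d$ constraints. The last $d$ of them require $x(b)$ to lie in a singleton or in $\R^d$. By \eqref{eq:scat} and Corollary~\ref{cor:half}(i), every element of $\Lambda_{m+d}$ satisfies
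\begin{equation}\label{eq:Hu}
\hat\Ham_u=0\quad\Delta\text{-a.e.}
\end{equation}
By linearity, so does every element of its span. If such an element has $\lambda_0=\cdots=\lambda_m=0$, then $p$ is constant and equal to minus the last $d$ components. Also $\hat\Ham_u=p$, so the element is zero. Hence $\ab(\Lambda_{m+d})\le m$. By Theorem~\ref{thm:main} there is a nonzero element of $\Lambda_m$, and it has $(\lambda_0,\ldots,\lambda_m)\ne0$.

Put $p_0=p(a)$. By \eqref{eq:dn} and \eqref{eq:adj},
\[
p(t)=p_0+\sum_{i\le k}L_i'\int_a^tf_{iy}\,\Delta\tau+\sum_{i>k}L_i'\int_a^tf_{iy}\,\nabla\tau.
\]
Equation \eqref{eq:Hu} reads
\[
p^\sigma=\sum_{i\le k}L_i'(f_{iv}+\mu f_{iy})+\sum_{i>k}L_i'f_{iv}^\sigma.
\]
Subtraction gives the first equation in (i). The second follows from \eqref{eq:dn} applied to $|\xi^\rho+\chi-p_0|$. By \eqref{eq:adj} and \eqref{eq:trans}, $p$ vanishes at a free end-point, which is (ii).

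At a limit pair, each $U_\delta$ contains points where \eqref{eq:Hu} holds. Letting $\delta\to0$ gives $p(\tau)=f_v(\tau,\hat x(\tau),v)$, so \eqref{eq:max} becomes \eqref{eq:W}. The assertion on regulated velocities follows from Corollary~\ref{cor:half}. On $\T_q$ we have $\mu(t)=(q-1)t$, and the smaller gaps have total length $t$. Thus $\gamma(0,v)=q-1$.
\end{proof}

\begin{remark}\label{rem:DT}
The competitors in \cite{DT} are scalar and have continuous delta and nabla derivatives. We check that, for $m=0$, a weak local minimizer in that class is a local minimizer of small radius among Lipschitz functions. We read the smoothness hypothesis of \cite{DT} as our assumption 3.

Let $\mathcal C$ be the vector space of continuous $v:\T\to\R$ for which $v^\rho$ is continuous. A delta primitive of $v\in\mathcal C$ has the continuous derivatives $v$ and $v^\rho$. If a real open interval $J$ meets $\T$, then $\mathcal C$ contains a function with values between $0$ and $1$ that equals $1$ to the left of $J$ and $0$ to its right. Indeed, if $J$ contains an isolated point $t$ of $\T$, take the indicator of $[a,t)$. Otherwise $J\cap\T$ carries a nonatomic probability measure, and we take one minus its distribution function.

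Shrinking $J$ to one side of a given point $t$, or to $t$ itself if it is isolated, shows that the indicator of $[a,t)$ lies in the $L^1$-closure of $\mathcal C$. So $\mathcal C$ is dense in $L^1$. It also contains the constants and is stable under truncation. Hence a velocity perturbation bounded by $R$ is an $L^1$-limit of elements of $\mathcal C$ that are bounded by $2R$ and have the same integral. The values of $\mathcal L$ converge along this approximation, which proves the claim.

Theorem~\ref{thm:iso} thus applies with $\lambda_0=1$. When $\xi$ and $\chi$ are continuous, as in \cite{DT}, the equations in (i) extend to all of $\T^\kappa$ and $\T_\kappa$ by one-sided limits. Maximizers are handled by changing the sign of $H$. This recovers \cite[Theorem 3.2]{DT}.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

In the first example the time scale is Lebesgue null and the control set is finite, so the pointwise conditions of \cite{BT} place no restriction on the control.

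\begin{example}
Let $\T$ be the ternary Cantor set. We minimize the quotient of \cite[Example 4.1]{DT},
\[
\mathcal L(x)=\frac{\mathcal F_1}{\mathcal F_2}
=\frac{\int_0^1t\,x^\Delta\,\Delta t}{\int_0^1(x^\nabla)^2\,\nabla t},
\]
subject to $x(0)=0$, $x(1)=x_1\ne0$ and $x^\Delta\in\{-1,0,1\}$. Let $\hat u$ be a regulated optimal velocity. Every nonempty open subset of $\T$ has dimension $\log2/\log3>\frac12$. By Lemma~\ref{lem:gap} and Theorem~\ref{thm:main}, there is $(\lambda_0,p)\ne0$ such that every one-sided limit of $\hat u$, at every $\tau$, maximizes
\[
w\longmapsto\Bigl(p-\frac{\lambda_0\tau}{\mathcal F_2}\Bigr)w
+\frac{\lambda_0\mathcal F_1}{\mathcal F_2^2}w^2,\qquad w\in\{-1,0,1\}.
\]
The maximizer $\bar u(\tau)$ is unique except at two times at most, and is nonincreasing in $\tau$. The points where $\hat u\ne\bar u$ can accumulate only at those times. So, outside any neighbourhood of at most two times, $\hat u$ agrees with a nonincreasing step function at all but finitely many points.
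\end{example}

Two of the counterexamples below use the following construction. Let $m\ge1$, $0<\vartheta<1$, $\mathbf1=(1,\ldots,1)\in\R^{1+m}$, and
\[
\mathbf a_j=\vartheta\mathbf1-(m+1)e_j,\qquad j=0,\ldots,m.
\]
Vector inequalities are componentwise. For $\Theta_j\ge0$ with sum $\Theta$,
\begin{equation}\label{eq:F1}
\sum_j\Theta_j\mathbf a_j\le0\quad\Longrightarrow\quad
\Theta_j\ge\frac{\vartheta\Theta}{m+1}\ \text{ for all }j.
\end{equation}
Moreover,
\begin{equation}\label{eq:F2}
\lambda\cdot\mathbf1\ge0\ \text{ and }\ \lambda\cdot\mathbf a_j\ge0\ \text{ for all }j
\quad\Longrightarrow\quad\lambda=0.
\end{equation}
Indeed, summing over $j$ gives $\lambda\cdot\mathbf1=0$, and then every $\lambda_j\le0$.

Given vectors $z_0=0,z_1,\ldots,z_N\in\R^{1+m}$, let $h$ be the vector polynomial of degree at most $2N+1$ with $h(i)=z_i$ and $h'(i)=0$ for $i=0,\ldots,N$. Let $i(u)$ be the nearest of these nodes to $u\in\R$, the smaller one in case of a tie. The quotient $(h(u)-z_{i(u)})/\prod_i(u-i)^2$ is bounded. So, for a large $K>0$, the polynomial $\phi(u)=h(u)+K\prod_i(u-i)^2\,\mathbf1$ satisfies
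\begin{equation}\label{eq:poly}
\phi(i)=z_i,\quad\phi'(0)=0,\quad\phi(u)\ge z_{i(u)},\quad
\lim_{u\to\infty}\frac{\phi(u)}{u^{2N+2}}=K\mathbf1.
\end{equation}

\begin{example}[The constant $1/m$ is optimal in Theorem~\ref{thm:iso}]
Let $q>1+1/m$, and choose $\vartheta$ with $(m+1)/(mq)<\vartheta<1$. Take $\phi$ as in \eqref{eq:poly}, with $N=m+1$ and $z_{j+1}=\mathbf a_j$. On $\T_q$, consider
\begin{equation}\label{eq:exP}
\begin{gathered}
\int_a^b\phi_0(x^\Delta)\Delta t\longrightarrow\min,\qquad x(a)=x(b)=0,\\
\int_a^b\phi_j(x^\Delta)\Delta t=0,\qquad j=1,\ldots,m.
\end{gathered}
\end{equation}
We claim that $\hat x=0$ is a global minimizer. Suppose an admissible $x$ has negative cost, and let $\Theta_j$ be the delta measure of the set where $i(x^\Delta)=j+1$. By \eqref{eq:poly}, $\sum\Theta_j\mathbf a_j\le0$ and $\Theta>0$. If $t$ is the largest point with $i(x^\Delta(t))\ne0$, then $\Theta\le qt$, and some $\Theta_j$ is at least $(q-1)t\ge(1-1/q)\Theta$. Applying \eqref{eq:F1} to the other $m$ indices gives
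\[
1\ge1-\frac1q+\frac{\vartheta m}{m+1},
\]
contrary to the choice of $\vartheta$.

At the limit pair $(0,0)$, condition \eqref{eq:W} says that $\lambda\cdot\phi(w)\ge0$ for all $w$. By \eqref{eq:poly} and \eqref{eq:F2}, no nonzero $\lambda$ satisfies it.
\end{example}

\begin{example}[The inequality $\gamma<1/m$ in Theorem~\ref{thm:main} must be strict]
Let $q=1+1/m$, and let $w_0,\ldots,w_m\in\R^m$ be unit vectors with $w_i\cdot w_j=-1/m$ for $i\ne j$. Their sum is zero. On $\T_q$, minimize $-\int_0^1|u|^2\Delta t$ subject to
\[
x^\Delta=(1+t)u,\qquad u\in\{0,w_0,\ldots,w_m\},\qquad x(0)=x(1)=0.
\]
If $t>0$ is the largest point at which $u\ne0$, and $u(t)=w_i$, then
\[
w_i\cdot x(1)\ge(1+t)(q-1)t-\frac1m\int_0^t(1+\tau)\Delta\tau>0.
\]
Hence $u=0$ is, up to a null set, the only admissible control. At the limit pair $(0,0)$, whose gap ratio is $1/m$, condition \eqref{eq:max} requires $p\cdot w_i+\lambda_0\le0$ for all $i$, where $p=-\lambda'$. Summing gives $\lambda_0=0$, and then $p=0$.
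\end{example}

We end by showing that the exponent $\frac12$ cannot be lowered, first with a finite control set and then with unrestricted velocities.

\begin{example}[Failure at every point of a time scale of dimension $\frac12$]
Put $K_0=\delta_0=1$, and $K_l=2^{l!}$, $\delta_l=\delta_{l-1}/(16K_l)$ for $l\ge1$. Number the gaps of Lemma~\ref{lem:cantor} generation by generation, so that gap $i$ belongs to a generation $l(i)\le i$. Give it the length $\delta_{l(i)}+\delta_i/4$. Since $-\log(K_{l+1}\delta_{l+1})\sim\log K_l$, the resulting time scale $\T$ has dimension at least $\frac12$. Consider
\[
-\int_a^b(x^\Delta)^2\Delta t\longrightarrow\min,\qquad
x^\Delta\in\{-1,0,1\},\qquad x(a)=x(b)=0.
\]
This is problem \eqref{eq:P} with $m=1$. If $u_i$ is the velocity on gap $i$, then
\[
x(b)=\sum_{l\ge1}c_l\delta_l,\qquad c_l=\frac{u_l}{4}+\sum_{i:\,l(i)=l}u_i.
\]
Here $c_l\in\frac14\mathbb Z$ and $|c_l|\le K_l$. Since $\sum_{l'>l}K_{l'}\delta_{l'}\le\delta_l/8$, the equality $x(b)=0$ forces every $c_l$ to vanish. Then $u_l/4$ is an integer, so $u_l=0$ for every $l$. Thus $\hat x=0$ is the minimizer.

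At any $\tau\in\T$, condition \eqref{eq:max} requires $\pm p+\lambda_0\le0$, which forces $\lambda=0$. So every nonzero multiplier violates it at every point. By Corollary~\ref{cor:half}, $\Hau^{1/2}(\T)=0$, and the dimension of $\T$ is exactly $\frac12$.
\end{example}

\begin{example}[The exponent $\frac12$ is optimal in Theorem~\ref{thm:iso}]
Given $0<\alpha<\frac12$, choose $\omega>1$ close to $1$, and then $m\ge2$ large, so that
\begin{equation}\label{eq:dim}
\frac{1-\omega^{1-m}}{1-\omega^{1-m}+\omega^2}>\alpha.
\end{equation}
Put $\epsilon_i=2^{-\lfloor\omega^i\rfloor}$ and fix a large integer $i_*$. For $j=0,\ldots,m$, let $\T^j$ be given by Lemma~\ref{lem:cantor}, where generation $l\ge1$ has
\[
\text{gap length }\delta_l=\epsilon_i,\qquad K_l=\epsilon_{i-m+1}/\epsilon_i,
\qquad i=i_*+j+l(m+1).
\]
For large $i_*$ the $K_l$ are strictly increasing powers of two. We have $K_{l+1}\delta_{l+1}=\epsilon_{i+2}$, so the dimension of $\T^j$ is at least the left side of \eqref{eq:dim}. Furthermore, for each index $i$ used in $\T^j$, every sum of lengths of distinct gaps of $\T^j$ is either at least $\epsilon_i$ or at most $2\epsilon_{i+2}$. Every large $i$ is used in one of these sets.

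Let $\T$ consist of translates of $\T^0,\ldots,\T^m$, placed one after another at distance $1$. Consider \eqref{eq:exP} on $\T$, where on $\T^j$ the integrand is the polynomial \eqref{eq:poly} with $N=1$, $z_1=\mathbf a_j$ and $\vartheta=\frac12$. These data satisfy the standing assumptions.

Suppose an admissible $x$ has negative cost, and let $\Theta_j$ be the delta measure of $\{t\in\T^j:x^\Delta(t)>\frac12\}$. Then $0<\Theta\le2\|x^\Delta\|_{L^1}$, and \eqref{eq:F1} applies. If $\|x^\Delta\|_{L^1}$ is small, the unit gaps do not contribute to $\Theta$, and $\epsilon_{i+1}\le\Theta<\epsilon_i$ for a large $i$. For the set $\T^j$ that uses this index,
\[
\frac{\epsilon_{i+1}}{2(m+1)}\le\Theta_j\le2\epsilon_{i+2}.
\]
This is impossible, since $\epsilon_{i+2}/\epsilon_{i+1}\to0$. Hence $\hat x=0$ is a local minimizer of radius $\infty$.

If \eqref{eq:W} held at one point of each $\T^j$, then \eqref{eq:poly} and \eqref{eq:F2} would give $\lambda=0$. Therefore, for every nonzero $\lambda$, the Weierstrass condition fails on the whole of some $\T^j$, a set of dimension greater than $\alpha$.
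\end{example}

\end{document}
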